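# Short proofs for the complexity of All ε-Best Arms Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the two theorems of Al Marjani, Kocák and Garivier on finding every $\varepsilon$-optimal arm of a Gaussian bandit, and give each a short, self-contained proof. The first says that Track-and-Stop with approximate weights is asymptotically optimal. We deduce it from one inequality that holds at all times along each trajectory, without best responses, continuity of the optimal weights or concentration events. The second is a lower bound for moderate risks. We deduce it from the Cauchy–Schwarz and triangle inequalities, without the Simulator. This argument also improves the factor $1/(12m^3)$ to $1/(8m)$, where $m$ counts the arms close to the best one. The order $1/m$ is optimal.

## 1 Introduction

The task of returning every $\varepsilon$-good arm of a bandit is due to [MJTN20]. There are $K\ge2$ arms, and arm $a$ yields independent $\mathcal N(\mu_a,1)$ rewards. An algorithm samples arms sequentially, stops at a time $\tau_\delta$, and outputs a guess $\widehat G$ of
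$$G_\varepsilon(\mu)=\{a\in[K]:\ \mu_a\ge\max_i\mu_i-\varepsilon\}.$$
We call it $\delta$-PAC if $\mathbb P_\theta(\tau_\delta<\infty,\ \widehat G\ne G_\varepsilon(\theta))\le\delta$ for every $\theta\in\mathbb R^K$. In the multiplicative variant, $0<\varepsilon<1$ and the cutoff is $(1-\varepsilon)\max_i\mu_i$.

[AKG22] proved two theorems about this problem, and we keep their numbering. Theorem 2 is the asymptotic optimality of a version of Track-and-Stop [GK16]. Its proof first describes the closest alternative instances explicitly. It derives two Lipschitz estimates from this description, one of them by following a segment through the regions of constant arm ordering, and then works on a sequence of concentration events. Two other analyses treat exact weights in more general models. [DK19] use upper hemicontinuity and convexity of the set of optimal weights. [PBC25] obtain explicit finite-risk bounds from a bounded parameter set and a deviation inequality for sums of empirical divergences.

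Theorem 3 is a lower bound for moderate $\delta$ that extends a result of [MJTN20]. Both papers use the Simulator of [SJR17], in which reward distributions change during the run. We know of no other proof.

This note makes two contributions:

- **A direct proof of Theorem 2.** Two observations give all the regularity we need. The square root of the stopping statistic is a distance to a set, and moving any single mean far enough changes the answer. One random variable then controls all estimation errors. The additive and multiplicative cases have the same proof.
- **A direct proof of a stronger Theorem 3.** We use only ordinary Gaussian instances and their likelihood ratios. There is no truncation level to choose, and the dependence on the number of near-best arms comes out optimal.

Section 2 states the results and credits the ideas we borrow. Section 3 proves the regularity estimates, and the appendices complete the proofs. Apart from elementary inequalities, we take for granted only Wald's identity and the likelihood ratio formula at a stopping time.

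## 2 Lower bounds and the matching algorithm

### 2.1 Characteristic time

Let $\Sigma_K$ be the probability simplex and $\operatorname{Alt}(\theta)=\{\lambda\in\mathbb R^K:G_\varepsilon(\lambda)\ne G_\varepsilon(\theta)\}$. For $w\in\mathbb R_+^K$, set
$$F(\theta,w)=\inf_{\lambda\in\operatorname{Alt}(\theta)}\sum_aw_a\frac{(\theta_a-\lambda_a)^2}{2},\qquad T^*_\varepsilon(\mu)^{-1}=\sup_{w\in\Sigma_K}F(\mu,w).$$
The following standard bound explains why $T^*_\varepsilon(\mu)$ is the right target. We quote it for context and never use it.

**Proposition 1** ([AKG22])**.** *Every $\delta$-PAC algorithm satisfies $\mathbb E_\mu[\tau_\delta]\ge T^*_\varepsilon(\mu)\log\frac1{2.4\delta}$.*

### 2.2 Algorithm

We recall the algorithm of [AKG22]. It begins with one pull of each arm. For $t\ge K$, let $N(t)=(N_a(t))_a$ be the pull counts and $\widehat\mu_t$ the empirical means.

**Sampling rule:** Choose $\omega_t\in\Sigma_K$ such that
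$$F(\widehat\mu_t,\omega_t)\ge\sup_{w\in\Sigma_K}F(\widehat\mu_t,w)-t^{-1/2}.\tag{1}$$
For $t<K$, the vector $\omega_t\in\Sigma_K$ is arbitrary. Put $\eta_t=1/(2\sqrt{K^2+t})$, and let $p_t$ be a projection of $\omega_t$ onto $\Sigma_K\cap[\eta_t,1]^K$, in the sup norm or the Euclidean norm. Pull
$$a_{t+1}\in\arg\min_a\Big(N_a(t)-\sum_{s=1}^tp_{s,a}\Big).$$
This is the C-tracking rule of [GK16]. (The display in [AKG22] prints $\eta_t$ for $\eta_s$ inside the sum. Their analysis concerns the rule above.)

**Stopping rule:** Let $Z(t)=F(\widehat\mu_t,N(t))$. Stop at $\tau_\delta=\inf\{t\ge K:Z(t)>\gamma(t,\delta)\}$ and return $G_\varepsilon(\widehat\mu_{\tau_\delta})$. The threshold $\gamma$ is tuned to make the algorithm $\delta$-PAC. We need only that for every $\xi>0$ there is $c_\xi\ge0$ with
$$\gamma(t,\delta)\le(1+\xi)\log(1/\delta)+\xi t+c_\xi\qquad\text{for all }t\ge K,\ \delta\in(0,1).\tag{2}$$
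This holds for the thresholds $\log(1/\delta)+O(1+\log\log(t/\delta))$ considered in [AKG22], and also for those of the form $\log(Ct^\alpha/\delta)$.

**Theorem 2.** *In the additive or multiplicative case, suppose that $T^*_\varepsilon(\mu)<\infty$. Then Track-and-Stop has $\mathbb E_\mu[\tau_\delta]<\infty$ for each $\delta\in(0,1)$, so it stops almost surely, and*
$$\limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\log(1/\delta)}\le T^*_\varepsilon(\mu).$$

The proof is in Appendix B. It uses the tracking argument of [GK16], which we reprove, and it adds up the values of the tracked weights, as [AKG22] and [PBC25] do. Dominating all estimation errors by one random variable is a device from the analysis of top-two sampling in [QKR17].

**Remark 1.** The condition $T^*_\varepsilon(\mu)<\infty$ is implicit in [AKG22]. Without it the inequality is trivial, and no $\delta$-PAC algorithm with $\delta<1/2$ stops almost surely. Indeed, $\mu$ is then a limit of alternatives. Formula (3) below and Fatou's lemma give $\mathbb P_\mu(\tau_\delta<\infty,\widehat G=G_\varepsilon(\mu))\le\delta$, whence $\mathbb P_\mu(\tau_\delta<\infty)\le2\delta$.

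### 2.3 Lower bound for moderate risks

For a permutation $\pi$ of $[K]$, write $\pi(\mu)=(\mu_{\pi(1)},\dots,\mu_{\pi(K)})$. As in [AKG22], the next result concerns the additive case.

**Theorem 3.** *Let $\delta\le1/10$, $\varepsilon>0$ and $\mu_1\ge\dots\ge\mu_K$, with $G_\varepsilon(\mu)\ne[K]$. Put*
$$\beta=\min_{k\notin G_\varepsilon(\mu)}(\mu_1-\varepsilon-\mu_k),\qquad m=|G_\beta(\mu)|.$$
*Every $\delta$-PAC algorithm satisfies*
$$\frac1{K!}\sum_\pi\mathbb E_{\pi(\mu)}[\tau_\delta]\ \ge\ \frac1{8m}\sum_{b=1}^K\frac1{(\mu_1-\mu_b+\beta)^2}.$$

Since $8m\le12m^3$, this implies Theorem 3 of [AKG22]. The proof is in Appendix A.

**The idea of the proof.** We keep the two-step plan of [AKG22]: the top arms must be pulled often, and no arm can lag far behind them. For the first step, we shift the top means up and down by $\beta$. The product of the two likelihood ratios depends only on the number of pulls of those arms. For the second, we give arm $b$ the mean of a top arm $a$. This change costs only pulls of $b$, and afterwards the two arms are interchangeable.

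The closest precedent for the second step is the relative regret bound of [GMS19], which also ties two arms and appeals to symmetry. Tied instances appear in [AKL26] too, for best-arm identification. Comparing a sequential test with alternatives on both sides goes back at least to [Hoe60].

## 3 Controlling the min problem: Two regularity estimates

Fix $\mu$, and write $f=F(\mu,\cdot)$ and $f^*=T^*_\varepsilon(\mu)^{-1}$. The function $f$ is an infimum of linear forms with nonnegative coefficients. It is therefore nonnegative, nondecreasing, positively homogeneous and superadditive on $\mathbb R_+^K$.

**Lemma 4.** *The value $f^*$ is finite, and there is a constant $C=C(\mu,\varepsilon)$ such that:*

*(i) If $v,w\in\mathbb R_+^K$, $r\ge0$ and $v_a\ge w_a-r$ for all $a$, then $f(v)\ge f(w)-Cr$.*

*(ii) If $w\in\Sigma_K$ and $d=\|\theta-\mu\|_\infty$, then $|F(\theta,w)-f(w)|\le d(2\sqrt{f^*}+d)$.*

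*Proof.* (i) A good arm becomes bad when lowered far enough, and a bad arm becomes good when raised far enough. So for each $a$, some alternative differs from $\mu$ only in coordinate $a$. Hence there is $C$ with $f(w)\le Cw_a$ for all $a$ and $w$, and in particular $f^*\le C$. If $f(w)\le Cr$, the claim is trivial. Otherwise
$$v_a\ge w_a-r\ge\Big(1-\frac{Cr}{f(w)}\Big)w_a\quad\text{for all }a,$$
and the claim follows by monotonicity and homogeneity.

(ii) The number $\sqrt{F(\theta,w)}$ is the distance from $\theta$ to $\operatorname{Alt}(\theta)$ in the seminorm $(\sum_aw_ax_a^2/2)^{1/2}\le\|x\|_\infty$. If $G_\varepsilon(\theta)=G_\varepsilon(\mu)$, the two alternative sets coincide, so $|\sqrt{F(\theta,w)}-\sqrt{f(w)}|\le d$ by the triangle inequality. Otherwise $\theta$ and $\mu$ are alternatives to each other. Both distances then lie in $[0,d]$, and the same bound holds. Multiply it by $\sqrt{F(\theta,w)}+\sqrt{f(w)}\le2\sqrt{f^*}+d$. ∎

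## 4 Conclusion

Both theorems of [AKG22] follow from elementary properties of distances and likelihood ratios. Their best response oracle remains useful for running Track-and-Stop, but the analysis can do without it. Our proof of Theorem 2 uses the definition of $G_\varepsilon$ only in the first sentence of the proof of Lemma 4. It therefore covers any Gaussian problem with a unique answer that can be changed by moving any one mean. For moderate risks, the factor $1/m$ has the best possible order, although we do not claim that the bound is attained on every instance.

## A Proof of Theorem 3

Following [SJR17], relabel the arms uniformly at random before running the algorithm, and undo the relabelling on its output. The new algorithm is $\delta$-PAC, and its stopping time $\tau$ has $\mathbb E_\mu\tau$ equal to the left-hand side of the theorem. We may assume this is finite.

Let $N_a$ be the total number of pulls of arm $a$. If $\theta_a=\theta_b$, then $(\tau,N_a)$ and $(\tau,N_b)$ have the same law under $\theta$. Indeed, composing the random relabelling with the transposition of $a$ and $b$ preserves both its law and the instance presented to the original algorithm.

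Let $M_a$ be the sum of the rewards received from arm $a$, minus $\mu_aN_a$. Wald's identity gives $\mathbb E_\mu M_a=0$. For $h\in\mathbb R^K$ and any nonnegative function $X$ of the stopped run, the likelihood ratio formula, valid for every stopping time, reads
$$\mathbb E_{\mu+h}[X\mathbf 1_{\tau<\infty}]=\mathbb E_\mu[XL_h\mathbf 1_{\tau<\infty}],\qquad L_h=\exp\sum_a\Big(h_aM_a-\frac{h_a^2N_a}2\Big).\tag{3}$$
In particular $\mathbb E_\mu L_h\le1$. We write $H=G_\beta(\mu)$ and $\|X\|_\theta=\mathbb E_\theta[X^2\mathbf 1_{\tau<\infty}]^{1/2}$.

The first lemma says that the arms of $H$ together receive at least of order $\beta^{-2}$ pulls.

**Lemma 5.** $\displaystyle\ \mathbb E_\mu\prod_{a\in H}e^{-\beta^2N_a/2}\le\delta+\sqrt\delta.$

*Proof.* Let $h=\beta\mathbf 1_H$ and $A=\{\tau<\infty,\ \widehat G=G_\varepsilon(\mu)\}$. All means of $\mu-h$ are at most $\mu_1-\beta$. The best bad arm of $\mu$ has mean $\mu_1-\beta-\varepsilon$ and lies outside $H$, so it is good in $\mu-h$. Thus $\mathbb P_{\mu-h}(A)\le\delta$.

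The product in the statement equals $\sqrt{L_hL_{-h}}$ and is at most $1$. Splitting on $A$, then using Cauchy–Schwarz and (3), we get
$$\mathbb E_\mu\sqrt{L_hL_{-h}}\le\mathbb P_\mu(A^c)+\sqrt{\mathbb P_{\mu+h}(A)\,\mathbb P_{\mu-h}(A)}\le\delta+\sqrt\delta.\qquad∎$$

The second lemma compares two arms at a cost that involves the pulls of only one of them.

**Lemma 6.** *For all arms $a,b$ and every $g:\{0,1,\dots\}\to[0,1]$,*
$$\|g(N_a)\|_\mu\le\|g(N_b)\|_\mu+|\mu_a-\mu_b|\sqrt{2\,\mathbb E_\mu N_b}.$$

*Proof.* Let $\theta$ be $\mu$ with $\mu_b$ replaced by $\mu_a$. Put $L=L_{\theta-\mu}$ and $\rho=\|\sqrt L-1\|_\mu$. The inequality $(\sqrt x-1)^2\le x-1-\log x$ yields the usual comparison of Hellinger and Kullback–Leibler divergences:
$$\rho^2\le-\mathbb E_\mu\log L=\tfrac12(\mu_a-\mu_b)^2\,\mathbb E_\mu N_b.$$
By (3), $\|X\|_\theta=\|X\sqrt L\|_\mu$. For $0\le X\le1$, the triangle inequality shows that this differs from $\|X\|_\mu$ by at most $\rho$. Since $\theta_a=\theta_b$,
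$$\|g(N_a)\|_\mu\le\|g(N_a)\|_\theta+\rho=\|g(N_b)\|_\theta+\rho\le\|g(N_b)\|_\mu+2\rho.\qquad∎$$

To prove the theorem, fix $b$ and take $g(n)=(1-e^{-\beta^2n/2})^{1/2}\le\beta\sqrt{n/2}$. For $a\in H$ we have $|\mu_a-\mu_b|\le\mu_1-\mu_b+\beta$, so Lemma 6 gives
$$\|g(N_a)\|_\mu\le\big(\beta+2|\mu_a-\mu_b|\big)\sqrt{\mathbb E_\mu N_b/2}\le3(\mu_1-\mu_b+\beta)\sqrt{\mathbb E_\mu N_b/2}.$$
Now use $\delta\le1/10$, Lemma 5, and the inequality $1-\prod_ax_a\le\sum_a(1-x_a)$ for $x_a\in[0,1]$:
$$\frac9{16}\le1-\delta-\sqrt\delta\le\sum_{a\in H}\|g(N_a)\|_\mu^2\le\frac{9m}2(\mu_1-\mu_b+\beta)^2\,\mathbb E_\mu N_b.$$
Hence $\mathbb E_\mu N_b\ge\frac1{8m}(\mu_1-\mu_b+\beta)^{-2}$. Summing over $b$ proves Theorem 3. ∎

### A.1 Example showing that the order $1/m$ is optimal

Take $\delta=1/10$, $\varepsilon=1$, $K=m+1$ and $\mu=(0,\dots,0,-1-\beta)$. The sum in Theorem 3 is at least $m/\beta^2$.

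Consider an algorithm that works in rounds $j=1,2,\dots$ with fresh samples. It first builds a confidence interval of length $1/4$ for every mean. It then builds intervals of length $\beta/4$ for the arms with the largest and smallest estimates. Each of these two batches is given total risk $2^{-j-1}\delta$. The algorithm stops when the intervals of the round determine the set of good arms, so it is $\delta$-PAC.

Round $j$ costs $O(j(K\log K+\beta^{-2}))$ samples. On any permutation of $\mu$, a round with valid intervals ends the run: the first batch certifies the $m$ good arms, and the second certifies the bad one. The expected cost is therefore $O(K\log K+\beta^{-2})$, with an absolute constant. Letting $\beta\to0$ shows that $1/(8m)$ cannot be replaced by $o(1/m)$.

## B Proof of Theorem 2

We let the sampling rule run forever, and begin with the tracking estimate of [GK16].

**Lemma 7.** *For all $t\ge K$ and all arms $a$,*
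$$N_a(t)\ge\frac{\sqrt t}{3K}\qquad\text{and}\qquad N_a(t)\ge\sum_{s=1}^t\omega_{s,a}-2K\sqrt t.$$

*Proof.* The numbers $D_a(t)=N_a(t)-\sum_{s\le t}p_{s,a}$ sum to zero and are at most $1$ at $t=K$. At each step only a smallest one can increase. It is nonpositive and increases by at most $1$. So all $D_a(t)$ remain at most $1$, and therefore at least $1-K$.

Comparison with an integral gives $\sqrt t-K-1\le\sum_{s\le t}\eta_s\le\sqrt t$. As $p_{s,a}\ge\eta_s$, we obtain $\sqrt t\le N_a(t)+2K\le3KN_a(t)$.

Finally, the point $(1-K\eta_s)\omega_s+\eta_s\mathbf 1$ belongs to $\Sigma_K\cap[\eta_s,1]^K$ and is within $K\eta_s$ of $\omega_s$ in either norm. Hence $p_{s,a}\ge\omega_{s,a}-K\eta_s$. Summing over $s$ and using $D_a(t)\ge1-K$ gives the second bound. ∎

Let $\overline X_{a,n}$ be the average of the first $n$ rewards of arm $a$, and define
$$W=\sup_{a\in[K],\,n\ge1}n^{1/4}\,|\overline X_{a,n}-\mu_a|.$$
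Bounding the supremum by a sum gives $\mathbb E W^{16}\le K\,\mathbb E[Y^{16}]\sum_nn^{-4}<\infty$, where $Y$ is standard normal. Below, $c$ and $c'$ depend only on $\mu$, $\varepsilon$ and $K$.

By Lemma 7, $\|\widehat\mu_t-\mu\|_\infty\le(3K)^{1/4}Wt^{-1/8}$ for $t\ge K$. Lemma 4(ii) then gives
$$e_t:=\sup_{w\in\Sigma_K}|F(\widehat\mu_t,w)-f(w)|\le c\,(1+W^2)\,t^{-1/8}.$$
Consequently, for every $t\ge K$,
$$\begin{aligned}
Z(t)&\ge f(N(t))-te_t\\
&\overset{(a)}\ge\sum_{s=K}^tf(\omega_s)-2CK\sqrt t-te_t\\
&\overset{(b)}\ge\sum_{s=K}^t\big(f^*-2e_s-s^{-1/2}\big)-2CK\sqrt t-te_t\\
&\overset{(c)}\ge tf^*-Vt^{7/8},\qquad\text{where }V=c'(1+W^2).
\end{aligned}$$
Here (a) uses Lemma 7, Lemma 4(i) and superadditivity, (b) uses (1), and (c) sums the bound on $e_s$. The variable $V$ does not depend on $\delta$, and $\mathbb EV^8<\infty$.

Fix $0<\xi<f^*/2$. Distinguishing whether or not $V\le\xi t^{1/8}$ shows that $Vt^{7/8}\le\xi t+\xi^{-7}V^8$. If $K\le t<\tau_\delta$, then $Z(t)\le\gamma(t,\delta)$, so by (2),
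$$(f^*-2\xi)\,t\le(1+\xi)\log(1/\delta)+c_\xi+\xi^{-7}V^8.$$
This bounds $\tau_\delta$ on each trajectory. Taking expectations,
$$\mathbb E_\mu[\tau_\delta]\le K+\frac{(1+\xi)\log(1/\delta)+c_\xi+\xi^{-7}\,\mathbb EV^8}{f^*-2\xi}<\infty.$$
Divide by $\log(1/\delta)$, let $\delta\to0$, and then let $\xi\to0$. Since $1/f^*=T^*_\varepsilon(\mu)$, this proves Theorem 2. ∎
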